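\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}
\usepackage[square,numbers,sort]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A note on the convex hull of a ball with indicator variables:\\ A proof by Pythagoras' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Euclidean unit ball with an indicator variable attached to each coordinate, under arbitrary constraints on the indicators. G\'omez and Xie proved that the convex hull of this set is the intersection of a family of polyhedra. We give a short, self-contained proof of their theorem. Their argument solves two mixed-integer optimization problems and compares the optimal values. Ours replaces these steps with one explicit formula and the fact that, in a right triangle, the altitude to the hypotenuse is shorter than the legs.
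\end{abstract}

\section{Introduction}
Let $Z\subseteq\{0,1\}^n$ be arbitrary. This note concerns the set
$$X\defeq\left\{(\bm x,\bm z)\in\R^n\times Z:\ \|\bm x\|_2\le 1,\ \bm x=\bm z\circ\bm x\right\},$$
where $\bm z\circ\bm x$ is the vector with entries $z_ix_i$. The last constraint forces $x_i=0$ whenever $z_i=0$. The main theorem of G\'omez and Xie \cite[Theorem~1]{gomez2022note} expresses $\conv(X)$ as an intersection of polyhedra $P(\bm\alpha)$, indexed by $\bm\alpha\in\R^n$. Our purpose is to give a simpler proof of that result, which is restated in full as Theorem~\ref{theo:hull} below.

\subsection{Applications}
When $Z$ is given by a cardinality constraint, $X$ is the feasible region of sparse principal component analysis. The set also models risk constraints and sparse ellipsoidal uncertainty, see \cite[\S1.1]{gomez2022note}. The theorem is useful in these settings because strong inequalities for $P(\bm\alpha)$ are known from submodular maximization \cite{ahmed2011maximizing,shi2022sequence}.

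\subsection{Earlier proofs and outline}
The proof in \cite{gomez2022note}, which is the only earlier proof we know of, has four steps.
\begin{enumerate}
\item[(i)] H\"older's inequality shows that each $P(\bm\alpha)$ contains $X$ (their Proposition~2).
\item[(ii)] Lagrangian duality reduces the minimization of $\bm a'\bm x+\bm c'\bm z$ over $X$ to a nonlinear binary problem (proof of their Proposition~1).
\item[(iii)] An analysis of the inequalities that are tight at an optimum reduces the minimization over $P(\bm a)$ to the same binary problem (their Proposition~3).
\item[(iv)] The theorem follows from the principle that a closed convex set is determined by its support function.
\end{enumerate}
Arguments of this type are common in the area. For instance, Vielma \cite[Proposition~5]{vielma2019small} gives a general support-function criterion for writing the convex hull of a disjunction as a finite intersection of simpler hulls.

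We keep step (i) and replace the other three. We observe that any point of $P(\bm\alpha)$ can be moved into $\conv(X)$ by displacing $\bm x$ orthogonally to $\bm\alpha$, with $\bm z$ unchanged. A single right triangle then finishes the proof. No linear objective is optimized, and neither Lagrange multipliers nor support functions are needed.

The ingredients have precedents. The vector $\bm\alpha\circ\bm z$ in our formula is, up to scaling, the minimizer in step (ii). Taking a nearest point and testing it along a segment is the classical device behind the separation theorem \cite[Chapter~A]{hiriart2001fundamentals}; we carry out the short computation instead of invoking that theorem. Finally, Shafiee and K{\i}l{\i}n\c{c}-Karzan \cite{shafiee2023constrained} have used explicit convex combinations in place of support functions for other sets with indicators, namely epigraphs of separable and rank-one functions.

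The complete proof is in \S\ref{sec:hull}, and \S\ref{sec:conclusion} concludes.

\section{Structure of the convex hull}\label{sec:hull}
We begin with the sets introduced in \cite{gomez2022note}.

\begin{definition}
For $\bm\alpha\in\R^n$, let
$$P_0(\bm\alpha)\defeq\left\{(\bm x,\bm z)\in\R^n\times Z:\ \sum_{i=1}^n|\alpha_ix_i|\le\sqrt{\sum_{i=1}^n\alpha_i^2z_i}\right\},\qquad P(\bm\alpha)\defeq\conv\big(P_0(\bm\alpha)\big).$$
\end{definition}
Since $\bm z$ is binary, the square root equals $\|\bm\alpha\circ\bm z\|_2$. The first proposition is step (i) above, with the same proof.

\begin{proposition}[Validity]\label{prop:valid}
For every $\bm\alpha\in\R^n$, we have $\conv(X)\subseteq P(\bm\alpha)$.
\end{proposition}
\begin{proof}
If $(\bm x,\bm z)\in X$, then $\sum_i|\alpha_ix_i|=\sum_i|\alpha_iz_i|\,|x_i|\le\|\bm\alpha\circ\bm z\|_2$ by the Cauchy--Schwarz inequality. Hence $X\subseteq P_0(\bm\alpha)$, and we take convex hulls.
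\end{proof}

The second proposition says that the reverse inclusion holds up to a displacement orthogonal to~$\bm\alpha$.

\begin{proposition}[Orthogonal displacement]\label{prop:move}
If $(\bm x,\bm z)\in P(\bm\alpha)$, then there is a vector $\bm w$ such that $(\bm w,\bm z)\in\conv(X)$ and $\bm\alpha'\bm w=\bm\alpha'\bm x$.
\end{proposition}
\begin{proof}
The conclusion is preserved under convex combinations of triples $(\bm x,\bm z,\bm w)$, so we may assume that $(\bm x,\bm z)\in P_0(\bm\alpha)$. Then $\bm v\defeq\bm\alpha\circ\bm z$ satisfies $|\bm\alpha'\bm x|\le\|\bm v\|_2$ and $\bm\alpha'\bm v=\|\bm v\|_2^2$. If $\bm v=\bm 0$, take $\bm w=\bm 0$. Otherwise take
\begin{equation}\label{eq:w}
\bm w=\frac{\bm\alpha'\bm x}{\|\bm v\|_2^2}\,\bm v.
\end{equation}
In both cases $\|\bm w\|_2\le1$, $\bm w=\bm z\circ\bm w$ and $\bm\alpha'\bm w=\bm\alpha'\bm x$.
\end{proof}

Note also that $\conv(X)$ is compact. Indeed, $X$ is a finite union of closed balls, one for each element of $Z$, so $\conv(X)$ is a continuous image of the product of these balls with a simplex of weights.

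\begin{theorem}[G\'omez and Xie \cite{gomez2022note}]\label{theo:hull}
For every $Z\subseteq\{0,1\}^n$,
$$\conv(X)=\bigcap_{\bm\alpha\in\R^n}P(\bm\alpha).$$
\end{theorem}
\begin{proof}
Proposition~\ref{prop:valid} gives one inclusion. For the other, let $(\bm x,\bm z)$ belong to every $P(\bm\alpha)$. The slice $K\defeq\{\bm w:(\bm w,\bm z)\in\conv(X)\}$ is compact and convex, and it is nonempty by Proposition~\ref{prop:move}. Let $\bm y$ be a point of $K$ nearest to $\bm x$.

Proposition~\ref{prop:move} with $\bm\alpha=\bm x-\bm y$ gives $\bm w\in K$ such that $\bm x-\bm w$ is orthogonal to $\bm x-\bm y$. Thus $\bm y,\bm x,\bm w$ form a (possibly degenerate) right triangle whose hypotenuse lies in $K$. Put $A=\|\bm x-\bm y\|_2^2$ and $B=\|\bm x-\bm w\|_2^2$. If $A>0$, then the foot of the altitude, $\bar{\bm y}=(B\bm y+A\bm w)/(A+B)$, belongs to $K$, and Pythagoras' theorem gives
\begin{equation}\label{eq:altitude}
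\|\bm x-\bar{\bm y}\|_2^2=\frac{\|B(\bm x-\bm y)+A(\bm x-\bm w)\|_2^2}{(A+B)^2}=\frac{AB}{A+B}<A.
\end{equation}
This contradicts the choice of $\bm y$. Hence $\bm x=\bm y\in K$, that is, $(\bm x,\bm z)\in\conv(X)$.
\end{proof}

The following two remarks record by-products of the argument.

\begin{remark}
Suppose that $\bm z\in\conv(Z)$, so that $\bm 0\in K$. The proof then uses only one member of the family: $(\bm x,\bm z)\in\conv(X)$ if and only if $(\bm x,\bm z)\in P(\bm x-\bm y)$, where $\bm y$ is the point of $K$ nearest to $\bm x$.\qed
\end{remark}

\begin{remark}
The passage from $\bm y$ to $\bar{\bm y}$ makes sense for any $\bm y\in K$, so it can be iterated. Let $\bm z\in\conv(Z)$ and $\|\bm x\|_2\le1$, and start from $\bm y=\bm 0$. Stop if $\bm y=\bm x$, or if $(\bm x,\bm z)\notin P(\bm x-\bm y)$; the latter certifies that $(\bm x,\bm z)\notin\conv(X)$. Otherwise, decompose $(\bm x,\bm z)$ into points of $P_0(\bm x-\bm y)$, obtain $\bm w$ as in Proposition~\ref{prop:move}, and replace $\bm y$ with $\bar{\bm y}$.

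Since $B\le4$, identity \eqref{eq:altitude} shows that each round either reaches $\bm x$ or increases $1/A$ by $1/B\ge1/4$. Therefore, after $T$ rounds, the point $(\bm y,\bm z)\in\conv(X)$ satisfies $\|\bm x-\bm y\|_2\le2/\sqrt T$, regardless of $n$ and $Z$. This is the iteration of von Neumann's algorithm \cite{dantzig1992precise}, with its usual rate. We do not claim that a round can be carried out in polynomial time.\qed
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We proved the description of $\conv(X)$ due to G\'omez and Xie, for all $Z\subseteq\{0,1\}^n$, from the Cauchy--Schwarz inequality, formula \eqref{eq:w}, the existence of a nearest point in a compact set, and Pythagoras' theorem. The proof also gives a geometric reason for the result: for each fixed $\bm z$, the slices of $P(\bm\alpha)$ and $\conv(X)$ have the same orthogonal projection onto the span of $\bm\alpha$.

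\end{document}
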